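\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\om}{\omega}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arccosh}{arccosh}

\title{Beyond the threshold for spatial uniformity: determining modes of
reaction-diffusion PDE's under an $L^1$ matrix measure condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aminzare and Sontag proved that the solutions of a reaction-diffusion system on
$(0,\pi)$ with Neumann conditions become spatially uniform if the $L^1$ matrix
measure of $J_F-\lambda D$ is uniformly negative for $\lambda=1$, the first nonzero
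eigenvalue. In the Euclidean norm, the same condition with $\lambda=m^2$ makes the first
$m$ Fourier modes determining. We show that the $L^1$ theorem has no such extension, and
we measure the failure. Consider all systems that satisfy the $L^1$ condition, with any
number of species, positive diagonal $D$, and $\partial F_i/\partial x_i\ge-Kd_i$. For
$\lambda\le1$, one mode is determining for all of them. For each fixed $\lambda>1$, the
number of modes needed is $(1+o(1))\,\pi\sqrt K/(2\ln K)$ as $K\to\infty$. The lower
bound comes from autonomous systems with two stable steady states. For periodic boundary
conditions and $\lambda>1$ we find the exact number for every $K>0$.
\end{abstract}

\section{Introduction}

Diffusion damps all but finitely many degrees of freedom of a reaction-diffusion system
\begin{equation}\label{pde}
\frac{\partial u}{\partial t}=F(u,t)+D\,\frac{\partial^2u}{\partial\om^2},
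\qquad \om\in(0,\pi),
\end{equation}
and it is a classical problem to count those that remain. Take Neumann boundary
conditions, and suppose first that $F(u)=Au$ is linear. The coefficient of $\cos j\om$
then evolves under the matrix $A-j^2D$. If $A-m^2D$ has negative matrix measure in some
$L^p$ norm, all modes with $j\ge m$ decay, and the long-time behavior is fixed by the
first $m$ modes. The value of $p$ plays no role.

For nonlinear systems, the case $m=1$ is the problem of spatial uniformity. Conway, Hoff
and Smoller \cite{CHS} gave a condition in terms of the norm of the Jacobian $J_F$, and
Arcak \cite{Arcak} gave one which amounts to negativity of a Euclidean measure of
$J_F-D$. Aminzare and Sontag \cite{AS} proved that, on an interval, a weighted $L^1$
measure may be used instead. This is valuable for chemical systems, since the $L^1$
measure does not increase when one species is converted into another, however fast.
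Related non-Euclidean conditions for contraction and synchronization are studied in
\cite{AS2,JCB,OM}.

For general $m$, the appropriate notion goes back to Foias and Prodi \cite{FP}. The first
$m$ modes are \emph{determining} if two solutions whose first $m$ modes approach each
other must themselves approach each other. Point values \cite{FT} and general functionals
\cite{Chueshov} have been treated in the same way, with applications to feedback control
\cite{AT}. For $D=I$, the standard sufficient condition is that $m^2$ exceed the Lipschitz
constant of $F$; see \cite{KKZ} for a recent account. A uniformly negative Euclidean
measure of $J_F-m^2D$ is also sufficient. In view of \cite{AS} and of the linear case, one
would expect the $L^1$ measure to do as well.

In this note we show that it does not, and we determine what it does give. Assume that the
$L^1$ measure of $J_F-\lambda D$ is uniformly negative, and that
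$\partial F_i/\partial x_i\ge-Kd_i$ for each species. We prove that the first $m$ modes
are determining whenever
\begin{equation}\label{mstar}
m\ \ge\ m_*(\lambda,K):=\frac{\pi\sqrt K}{2\arccosh(1+K/\lambda)} .
\end{equation}
For fixed $\lambda$, this improves on the order $\sqrt K$ of the standard condition by a
logarithm. Our main results say that, as soon as $\lambda>1$, nothing more is true in the
worst case over such systems. The bound (\ref{mstar}) is asymptotically sharp as
$K\to\infty$, including its constant, and with periodic boundary conditions it is exact.
These two statements allow any number of species. The order $\sqrt K/\ln K$ is already
reached with three species and equal diffusion, and three species also defeat any
prescribed finite family of spatial averages with integrable weights. Table~\ref{tab}
summarizes the Neumann case.

\begin{table}[ht]
\centering
\caption{Determining data on $(0,\pi)$ when $\sup M[J_F-\lambda D]<0$.}\label{tab}
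\begin{tabular}{|c|c|c|c|}
\hline
measure & range & data & number that suffices\\ \hline
$M_2$ & $\lambda>0$ & modes & $\lceil\sqrt\lambda\,\rceil$ (classical)\\
$M_1$ & $\lambda>0$ & point values & $\lceil\sqrt\lambda\,\rceil$\\
$M_1$ & $\lambda\le1$ & modes & $1$ (by \cite{AS})\\
$M_1$ & $\lambda>1$ fixed, $K\to\infty$ & modes & $\sim\pi\sqrt K/(2\ln K)$, and no fewer\\
\hline
\end{tabular}
\end{table}

Section~\ref{prelim} fixes the setting, and Section~\ref{motiv} describes the mechanism.
In Section~\ref{modes} we review what follows from existing arguments, state the new
results and prove (\ref{mstar}). The examples are constructed in Section~\ref{examples}.
Two technical lemmas are proved in the Appendix.

\section{Preliminaries}\label{prelim}

We write $|x|_p$ for the $L^p$ norm on $\R^n$ and $|A|_p$ for the induced norm of a
matrix. The induced matrix measure is $M_p[A]=\lim_{h\to0^+}(|I+hA|_p-1)/h$. In
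particular,
\[
M_1[A]=\max_i\Big(A_{ii}+\sum_{l\ne i}|A_{li}|\Big).
\]
For a positive diagonal matrix $Q$, let $M_{p,Q}[A]=M_p[QAQ^{-1}]$.

In (\ref{pde}), $D=\diag(d_1,\dots,d_n)$ with all $d_i>0$. The vector field $F(x,t)$ is
defined for $x$ in a convex subset of $\R^n$ and is globally Lipschitz in $x$, and $F$ and
$J_F$ are continuous. Solutions are classical, defined for all $t\ge0$, and of class $C^3$
in $\om$, as in \cite{AS}. Boundary conditions are Neumann unless stated otherwise. The
\emph{periodic problem} is (\ref{pde}) on $\T=\R/2\pi\Z$. We regard Neumann solutions as
even functions on $\T$, and $\|\cdot\|$ denotes the norm of $L^1(\T)$. An interval of
length $L$ reduces to $(0,\pi)$ upon multiplying $\lambda$ and $K$ below by $L^2/\pi^2$.

\begin{definition}
For $\lambda,K>0$, let $\mathcal S(\lambda,K)$ be the class of systems (\ref{pde}), with
any number of species, such that
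\begin{align}
&c:=\sup_{x,t}M_{1,Q}[J_F(x,t)-\lambda D]<0
\quad\text{for some positive diagonal $Q$},\tag{H1}\\
&\partial F_i/\partial x_i\ge-Kd_i\quad\text{for all $i$, $x$, $t$}.\tag{H2}
\end{align}
\end{definition}

\begin{definition}
The first $m$ modes are \emph{determining} for a system if, for the difference $w$ of any
two solutions,
\[
\hat w(j,t):=\int_\T w(\om,t)e^{-\mathrm ij\om}\,d\om\to0\ \text{ for all }|j|<m
\quad\Longrightarrow\quad\|w(\cdot,t)\|\to0
\]
as $t\to\infty$. In the Neumann case these modes are $1,\cos\om,\dots,\cos(m-1)\om$. Let
$m_N(\lambda,K)$ be the least $m\ge1$ for which this holds for every system in
$\mathcal S(\lambda,K)$, and let $m_P(\lambda,K)$ be the corresponding number for the
periodic problem.
\end{definition}

Replacing $u$ by $Qu$ changes neither $D$ nor (H2), so we take $Q=I$ in all proofs. The
difference $w=u-\tilde u$ of two solutions satisfies
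\begin{equation}\label{diff}
w_t=Dw_{\om\om}+A(\om,t)w,\qquad A=\int_0^1J_F(\tilde u+sw,t)\,ds,
\end{equation}
and by convexity $A$ inherits the bounds imposed on $J_F$.

We shall use the resolvent $R=(K-\partial_\om^2)^{-1}$ on $\T$. It is given by
\[
Ry(\om)=\int_\R G(x)\,y(\om-x)\,dx,\qquad G(x)=\frac{e^{-\sqrt K|x|}}{2\sqrt K},
\qquad\int_{|x|\ge r}G=\frac{e^{-r\sqrt K}}K .
\]
Finally, $\eta$ is a fixed smooth even probability density, positive on $(-1,1)$ and zero
elsewhere, and $\eta_h(x)=\eta(x/h)/h$.

\section{Motivation}\label{motiv}

\subsection*{Fast conversions}

The enzyme model that motivates \cite{AS} has a Jacobian of the form
\[
\begin{pmatrix}-\delta-a&b\\a&-b\end{pmatrix},\qquad a,b,\delta\ge0 .
\]
Its $L^1$ measure is zero for all binding and unbinding rates $a,b$, while its norm and
its Euclidean measure are unbounded. The regime in which (H1) is most useful is therefore
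that of fixed $\lambda$ and large $K$.

\subsection*{Oscillation without dissipation}

The following picture is only a guide to the proofs. In the $L^1$ norm, diffusion
dissipates a perturbation only where positive and negative parts of the \emph{same}
species meet. Suppose that, as $\om$ increases, a perturbation runs repeatedly through the
values $e_1,e_2,-e_1,-e_2$. Its low modes can vanish. Yet $e_1$ and $-e_1$ hardly meet, if
the first species is quickly converted into the second in the region between them.

Conversion at rate $K$ makes a species decay in space like $e^{-\sqrt K|x|}$. At frequency
$m$, opposite signs can be kept about $\pi/m$ apart, and they meet halfway. The rate of
loss is then roughly $Ke^{-\pi\sqrt K/(2m)}$, which equals $\lambda$ when
$m\approx\pi\sqrt K/(2\ln K)$.

The conversions must depend on position, whereas $F$ does not. This is where $\lambda>1$
enters. Above that threshold, another species can sustain a monotone profile, from which
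the reaction reads off the position.

\section{Determining modes in PDEs}\label{modes}

We begin with the known result and two consequences of standard arguments.

\begin{theorem}[{\cite[Theorem 5]{AS}}]\label{thm:AS}
Let $c=\sup_{x,t}M_{1,Q}[J_F-D]$. Every solution of (\ref{pde}) with Neumann conditions
satisfies
\[
\int_0^\pi|Qu_\om(\om,t)|_1\sin\om\,d\om\le
e^{ct}\int_0^\pi|Qu_\om(\om,0)|_1\sin\om\,d\om .
\]
\end{theorem}

If $\bar u$ is the spatial mean of $u$, then
\[
\int_0^\pi|u-\bar u|_1\le\frac2\pi\int_0^\pi\om(\pi-\om)|u_\om|_1
\le2\int_0^\pi|u_\om|_1\sin\om .
\]
Hence
\begin{equation}\label{one}
m_N(\lambda,K)=1\qquad\text{for $\lambda\le1$ and all $K$}.
\end{equation}

Part (a) of the next proposition is the energy argument of Foias and Prodi. Part (b)
applies the eigenfunction weight of \cite[Theorem 4]{AS} between consecutive nodes.

\begin{proposition}\label{prop:easy}
Let $m\ge1$ be an integer.
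\begin{enumerate}
\item[(a)] If $\sup M_{2,Q}[J_F-m^2D]<0$, the first $m$ modes are determining.
\item[(b)] If $\sup M_{1,Q}[J_F-m^2D]<0$ and the difference $w$ of two Neumann solutions
tends to zero at the points $\om_l=(2l-1)\pi/(2m)$, $1\le l\le m$, then $\|w\|\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $c<0$ be the supremum, and let $P$ be the projection onto the first $m$ modes. In
$L^2$, equation (\ref{diff}) gives
\begin{align*}
\tfrac12\tfrac d{dt}\langle w,w\rangle
&\le c\langle w,w\rangle+m^2\langle Dw,w\rangle-\langle Dw_\om,w_\om\rangle\\
&\le c\langle w,w\rangle+m^2\langle DPw,Pw\rangle .
\end{align*}
So $Pw\to0$ implies $w\to0$.

(b) Choose $0<\kappa<m$ with $c':=\sup M_1[J_F-\kappa^2D]<0$, and put
$\phi(\om)=\cos(\kappa\dist(\om,\frac\pi m\Z))>0$. Then $\phi''+\kappa^2\phi$ is a sum of
point masses at the $\pm\om_l$. Test Kato's inequality
$\partial_t|w_i|\le d_i\partial^2_\om|w_i|+\sgn(w_i)(Aw)_i$ against $\phi$ and sum over
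$i$. For $W=\int_\T\phi|w|_1$ we get $\dot W\le c'W+C\sum_l|w(\om_l,t)|_1$, so $W\to0$.
\end{proof}

None of these statements involves $K$. We now state our results. The first is the upper
bound.

\begin{theorem}\label{thm:upper}
Let $\lambda,K>0$ and $m\ge m_*(\lambda,K)$. With Neumann or periodic boundary conditions,
the first $m$ modes are determining for every system in $\mathcal S(\lambda,K)$.
\end{theorem}

The main result should be compared with (\ref{one}).

\begin{theorem}\label{thm:main}
For each fixed $\lambda>1$,
\[
m_N(\lambda,K)=(1+o(1))\,\frac{\pi\sqrt K}{2\ln K}\qquad\text{as }K\to\infty .
\]
More precisely, let $0<\epsilon<1$. For all sufficiently large $K$, the class
$\mathcal S(\lambda,K)$ contains a smooth autonomous system with two distinct
asymptotically stable steady states whose first
$\lfloor(1-\epsilon)\pi\sqrt K/(2\ln K)\rfloor$ modes coincide. The number of species
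depends only on $\epsilon$.
\end{theorem}

The phenomenon needs only a few species, and it is not tied to the Fourier basis.

\begin{theorem}\label{thm:three}
Let $\lambda>1$. In each of the following cases there is a smooth, globally Lipschitz,
autonomous system with three species and $D=I$ that satisfies \textup{(H1)} and has two
distinct Neumann steady states $u,\tilde u$ as described.
\begin{enumerate}
\item[(a)] Given any sufficiently large $K$: $|J_F|_1\le K$, and the first
$\lfloor\sqrt K/(4\ln K)\rfloor$ modes of $u$ and $\tilde u$ coincide.
\item[(b)] Given any $g_1,\dots,g_N\in L^1(0,\pi)$:
$\int_0^\pi g_l\,u=\int_0^\pi g_l\,\tilde u$ for all $l$.
\end{enumerate}
With four species and a suitable $D$, both steady states can be taken asymptotically
stable.
\end{theorem}

On the circle the upper bound is exact.

\begin{theorem}\label{thm:periodic}
For all $\lambda>1$ and $K>0$, we have $m_P(\lambda,K)=\lceil m_*(\lambda,K)\rceil$.
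\end{theorem}

To prove Theorem~\ref{thm:upper} we need the best $L^1$ approximation of the heat kernel
$\theta_s(\om)=\frac1{2\pi}\sum_je^{-sj^2+\mathrm ij\om}$ by low modes. This is a known
result of Favard--Akhiezer--Krein type \cite{Achieser,CLV}. A short proof is included in
the Appendix.

\begin{lemma}\label{lem:heat}
Fix $m\ge1$. There are trigonometric polynomials $\tau_s$ of degree less than $m$, whose
coefficients and their first derivatives in $s$ are bounded on $(0,\infty)$, such that
$q(s):=\|\theta_s-\tau_s\|\le1$ and, for all $K>0$,
\begin{align*}
\Gamma(K):=\int_0^\infty e^{-Ks}q(s)\,ds&=\int_\R G(x)\sgn\cos mx\,dx\\
&=\frac1K\Big(1-\frac1{\cosh(\pi\sqrt K/(2m))}\Big).
\end{align*}
\end{lemma}

The last formula shows that
\begin{equation}\label{equiv}
(K+\lambda)\Gamma(K)\le1\quad\Longleftrightarrow\quad m\ge m_*(\lambda,K).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
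Let $w$ be a difference of solutions with $\hat w(j,t)\to0$ for $|j|<m$. Put $B=A+KD$ and
$y=Bw$, so that
\begin{equation}\label{split}
\partial_tw_i=d_i(\partial_\om^2w_i-Kw_i)+y_i .
\end{equation}
By (H2) the diagonal of $B$ is nonnegative. By (H1), therefore,
\[
\sum_l|B_{li}|\le(K+\lambda)d_i+c\le\beta d_i,\qquad
\beta:=K+\lambda+\frac c{\max_id_i}.
\]
Thus, using (\ref{equiv}) and $c<0$,
\begin{equation}\label{gain}
\sum_i\|y_i(t)\|\le\beta\sum_id_i\|w_i(t)\|,\qquad\beta\,\Gamma(K)<1 .
\end{equation}

In Duhamel's formula
\[
w_i(t)=e^{-Kd_it}\theta_{d_it}*w_i(0)+\int_0^te^{-Kd_is}\,\theta_{d_is}*y_i(t-s)\,ds,
\]
write $\theta=(\theta-\tau)+\tau$ under the integral. We claim that the part containing
$\tau$ tends to zero. It is a trigonometric polynomial with coefficients
$\int_0^tk(s)\hat y_i(j,t-s)\,ds$, $|j|<m$, where $k$ depends on $i,j$ and
$|k(s)|+|k'(s)|\le Ce^{-Kd_is}$. By (\ref{split}),
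\[
\hat y_i(j,t)=\partial_t\hat w_i(j,t)+d_i(K+j^2)\hat w_i(j,t).
\]
After an integration by parts, each coefficient equals
$k(0^+)\hat w_i(j,t)-k(t)\hat w_i(j,0)$ plus the convolution of $\hat w_i(j,\cdot)$ with an
integrable kernel. This proves the claim. Hence there are continuous functions
$\epsilon_i(t)\to0$ such that
\begin{equation}\label{volterra}
\|w_i(t)\|\le\epsilon_i(t)+\int_0^te^{-Kd_is}q(d_is)\,\|y_i(t-s)\|\,ds .
\end{equation}

Choose $0<\gamma<K\min_id_i$ so small that $\beta\,\Gamma(K-\gamma/d_i)<1$ for all $i$, and
let
\[
Y_i(T)=\int_0^Te^{-\gamma(T-t)}\|y_i(t)\|\,dt .
\]
Note that $Y_i(T-s)\le e^{\gamma s}Y_i(T)$. Insert (\ref{volterra}) into (\ref{gain}),
multiply by $e^{-\gamma(T-t)}$ and integrate over $[0,T]$. As $T\to\infty$, this gives
\[
\sum_iY_i(T)\le o(1)+\sum_i\beta\,\Gamma(K-\gamma/d_i)\,Y_i(T).
\]
So $Y_i\to0$ for every $i$. Since $q\le1$, (\ref{volterra}) yields
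$\|w_i(t)\|\le\epsilon_i(t)+Y_i(t)\to0$.
\end{proof}

\begin{remark}
For $D=Q=I$, (H1) and (H2) give $M_2[J_F]\le\sqrt n\,|J_F|_1\le\sqrt n\,(2K+\lambda)$.
For fixed $\lambda$, Proposition~\ref{prop:easy}(a) and the Lipschitz condition in
\cite{KKZ} then provide $O(n^{1/4}\sqrt K)$ modes. Theorem~\ref{thm:upper} removes the
dependence on $n$ and gains the factor $\ln K$. The obstacle to a direct energy argument
is that the heat semigroup has no instantaneous $L^1$ decay rate on high modes. For
functions of mean zero, the degeneration of the $L^p$ rate as $p\to1$ is quantified in
\cite{HMO}.
\end{remark}

\section{Steady states with the same low modes}\label{examples}

Throughout this section $\lambda>1$. We first reduce the construction of a nonlinear
system to a pointwise inequality for the resolvent.

\begin{definition}
A function $y\in C^\infty(\T,\R^n)$, even in the Neumann case, is \emph{$K$-admissible} if
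\begin{equation}\label{adm}
|y(\om)|_1<(K+\lambda)\,|Ry(\om)|_1\qquad\text{for all }\om .
\end{equation}
A \emph{carrier} is a smooth, globally Lipschitz, autonomous system $(F_0,D_0)$ satisfying
(H1) with $Q=I$, together with a steady state $u_0$ such that every smooth function on
$\T$, even in the Neumann case, is a smooth function of $u_0(\om)$.
\end{definition}

\begin{lemma}\label{lem:carrier}
The system $F_0(z)=z$, $D_0=I$ is a carrier, with $u_0=\cos\om$ in the Neumann case and
$u_0=(\cos\om,\sin\om)$ in the periodic case. In the Neumann case there is also a
two-species carrier that satisfies \textup{(H2)} for all $K\ge1$ and whose steady state is
linearly stable.
\end{lemma}

The stable carrier is an ordinary small Turing pattern. The proof is in the Appendix.

\begin{lemma}\label{lem:realize}
Let $y$ be $K$-admissible with $n$ components, let $w=Ry$, and fix a carrier with $n_0$
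species. For small $\delta>0$ there are smooth, globally Lipschitz, autonomous systems with
$D=\diag(D_0,I)$ that satisfy \textup{(H1)} and have, respectively,
\begin{enumerate}
\item[(a)] $n_0+n$ species, the steady states $(u_0,\pm\delta w)$, and
$|J_F|_1\le\max\{2K+\lambda,\ 1+\sup|J_{F_0}|_1\}$;
\item[(b)] $n_0+2n$ species, the steady states $(u_0,\pm\delta(w,w))$, and property
\textup{(H2)} if the carrier has it.
\end{enumerate}
If $u_0$ is linearly stable, these steady states are asymptotically stable.
\end{lemma}

\begin{proof}
At each $\om$, the vector $\xi=\sgn w(\om)$ satisfies
\[
|\xi|_\infty\le1,\qquad|y|_1<(K+\lambda)\,\xi\cdot w .
\]
These conditions persist at nearby points and are convex in $\xi$. A partition of unity
gives a smooth $\xi(\om)$ that satisfies them everywhere. In the Neumann case we replace
$\xi$ by its even part.

By the carrier property there are smooth compactly supported
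$Y,\Xi\colon\R^{n_0}\to\R^n$ with
\[
Y(u_0)=y,\qquad\Xi(u_0)=\xi/(\xi\cdot w).
\]
We have $|Y|_1|\Xi|_\infty<K+\lambda$ on the range of $u_0$. After multiplying $Y$ by a
cutoff, we may assume that $b:=\max|Y|_1|\Xi|_\infty<K+\lambda$.

Choose a smooth odd function $\sigma$, equal to $1$ on a neighborhood of $[1,\infty)$, with
$b':=b\max|\sigma'|<K+\lambda$. Choose a smooth bounded function $\zeta$ with
$0\le\zeta'\le1$ and $\zeta(v)=v$ for $|v|\le\max|w|_\infty$, and let it act on vectors
componentwise. Define
\[
H(z,x)=\delta\,Y(z)\,\sigma\big(\Xi(z)\cdot\zeta(x/\delta)\big).
\]
Then $|\partial_xH|_1\le b'$ and $|\partial_zH|_1\le C\delta$ everywhere, and
\[
H(u_0,\pm\delta w)=\pm\delta y,\qquad\partial_xH(u_0,\pm\delta w)=0 .
\]
For (a) and (b) take, respectively,
\begin{align*}
F(z,x)&=\big(F_0(z),\ -Kx+H(z,x)\big),\\
F(z,x,x')&=\big(F_0(z),\ -Kx+H(z,x'),\ -Kx'+H(z,x)\big).
\end{align*}

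In $M_1[J_F-\lambda D]$, the column of each new species contributes at most
$-K+b'-\lambda<0$. The columns of the carrier change by $O(\delta)$. So (H1) holds for
small $\delta$, and the same column bounds give the estimate of $|J_F|_1$ in (a). In (b),
the new diagonal entries equal $-K$. The stated functions are steady states because
$w''-Kw+y=0$, and they are distinct because (\ref{adm}) forces $w\ne0$.

The linearization at either steady state is block triangular. Its diagonal blocks are the
linearization of the carrier and $\partial_\om^2-K$. The last assertion follows from the
principle of linearized stability \cite[Section 5.1]{Henry}.
\end{proof}

Since $R$ is a Fourier multiplier, the first $m$ modes of $w$ vanish if those of $y$ do. It
remains to find admissible functions of high frequency.

Call a smooth $\psi\colon\T\to\R^n$ a \emph{pattern} if $|\psi|_1\equiv1$. Say that it is
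\emph{$r$-coherent at $\om$} if none of its components takes both signs on
$(\om-r,\om+r)$.

\begin{lemma}\label{lem:coherent}
If a pattern $\psi$ is $r$-coherent at $\om$, and $s\ge0$ is continuous on $\T$, then
\begin{equation}\label{loss}
|R(s\psi)(\om)|_1\ge Rs(\om)-2\int_{|x|\ge r}G(x)\,s(\om-x)\,dx .
\end{equation}
In particular, a pattern that is $r$-coherent everywhere satisfies (\ref{adm}) if
\begin{equation}\label{crit}
e^{r\sqrt K}>2(1+K/\lambda).
\end{equation}
\end{lemma}

\begin{proof}
There is $\xi\in\{\pm1\}^n$ with $\xi\cdot\psi=1$ on $(\om-r,\om+r)$. Elsewhere
$\xi\cdot\psi\ge-1$. Pairing $R(s\psi)(\om)$ with $\xi$ gives (\ref{loss}). For $s=1$ the
right side is $(1-2e^{-r\sqrt K})/K$, which exceeds $1/(K+\lambda)$ under (\ref{crit}).
\end{proof}

We use two kinds of patterns, both of mean zero.
\begin{itemize}
\item Take the even function on $\T$ with the values $e_1,e_2,-e_1,-e_2\in\R^2$ on the
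successive quarters of $[0,\pi]$. Its convolution $\Phi$ with $\eta_{1/100}$ is even. It is
$\frac38$-coherent everywhere, since $\frac\pi4-\frac2{100}>\frac34$.
\item For $n\ge3$, let $E_n$ take the values $e_1,\dots,e_n,-e_1,\dots,-e_n$ on successive
arcs of $\T$ of length $\pi/n$. Then $\Psi_n=E_n*\eta_{\pi/(2n)}$ is
$\frac\pi2(1-\frac2n)$-coherent everywhere.
\end{itemize}
Both are patterns, because the convolutions never mix opposite signs of one component.

\subsection*{Three species}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
In each case we construct an admissible function with two components. We then apply
Lemma~\ref{lem:realize}(a), with the scalar carrier for three species and with the stable
carrier for four.

(a) Let $m=\lfloor\sqrt K/(4\ln K)\rfloor$ and $K_0=(K-\lambda)/2$. All frequencies of the
even pattern $\Phi(m\om)$ are nonzero multiples of $m$. It is $r$-coherent with
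$r=3/(8m)$, and
\[
r\sqrt{K_0}\ge\Big(\frac3{2\sqrt2}-o(1)\Big)\ln K .
\]
Since $3>2\sqrt2$, it is $K_0$-admissible for large $K$, by (\ref{crit}). The resulting
system has $|J_F|_1\le2K_0+\lambda=K$.

(b) We may assume that the $g_l$ are linearly independent. Choose
$f_1,\dots,f_N\in C_c^\infty(0,\pi)$ with $\int_0^\pi g_lf_k=\delta_{lk}$, and extend them
evenly. In terms of the positive and negative parts of the components of $\Phi$, which are
smooth, put
\[
p^1=\Phi_1^+\Phi_2^+\,(1,-1),\qquad p^2=\Phi_1^-\Phi_2^+\,(1,1).
\]
These functions have disjoint supports, and their means $\bar p^1,\bar p^2$ are linearly
independent. Adding to $\Phi$ a multiple of either, with a coefficient in $(-1,1)$,
preserves both $|\Phi|_1$ and the signs of the components. Hence, for all
$a=(a^1,a^2)$ in a fixed neighborhood of $0$ in $\R^{2N}$ and all integers $\nu\ge1$,
\[
\psi^a(\om)=\Phi(\nu\om)+\sum_kf_k(\om)\big(a_k^1p^1(\nu\om)+a_k^2p^2(\nu\om)\big)
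\]
is an even pattern, $3/(8\nu)$-coherent everywhere.

Take $K=\nu^3$. By (\ref{crit}), $\psi^a$ is $K$-admissible for large $\nu$. Moreover,
\[
\max|KR\psi^a-\psi^a|_1\le K^{-1/2}\max|\partial_\om\psi^a|_1=O(\nu^{-1/2}).
\]
By the Riemann--Lebesgue lemma, the affine maps
$a\mapsto\big(\int_0^\pi g_l\,KR\psi^a\big)_{l\le N}$ converge, as $\nu\to\infty$, to the
invertible linear map $a\mapsto(a_l^1\bar p^1+a_l^2\bar p^2)_{l\le N}$. For large $\nu$
they therefore have a zero, and this zero tends to $0$. At that value of $a$, the function
$w=R\psi^a$ is annihilated by every $g_l$.
\end{proof}

\subsection*{Periodic boundary conditions}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
By Theorem~\ref{thm:upper}, it suffices to rule out each integer $1\le m<m_*$. For such
$m$, (\ref{equiv}) gives $(K+\lambda)\Gamma(K)>1$. Let $y(\om)=\Psi_n(m\om)$, whose first
$m$ modes vanish.

Fix $\om$. Since $E_n(\cdot+\pi)=-E_n$, we can choose $\xi\in\{\pm1\}^n$ such that
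\[
\xi\cdot E_n(z)=\sgn\cos(m\om-z)
\]
at each of the $2n$ arc midpoints $z$ where this cosine is nonzero. Now $y(\om-x)$ is a
convex combination of values $E_n(z)$ at midpoints within $\pi/n$ of $m\om-mx$. Hence
$\xi\cdot y(\om-x)=\sgn\cos mx$, unless $mx$ is within $\pi/n$ of a zero of the cosine.

The exceptional set of $x$ does not depend on $\om$, and the integral of $G$ over it tends
to zero as $n\to\infty$. By Lemma~\ref{lem:heat}, $|Ry(\om)|_1\ge\Gamma(K)-o(1)$ uniformly
in $\om$. So $y$ is $K$-admissible for large $n$. Apply Lemma~\ref{lem:realize}(b) with
the periodic carrier.
\end{proof}

\subsection*{Neumann boundary conditions}

The pattern $\Psi_n$ gives the right constant, but it is not even. We use it in the
interior and use $\Phi$ in two thin boundary layers. The larger loss in the layers is paid
for by an amplitude that is strongly convex there. This amplitude is a smoothed $|\sin\om|$,
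the weight of Theorem~\ref{thm:AS}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $m_0=\pi\sqrt K/(2\ln K)$. Since $m_*\sim m_0$, the upper bound follows from
Theorem~\ref{thm:upper}. For the lower bound, let $K$ be large and set
\[
m=\lfloor(1-\epsilon)m_0\rfloor,\quad\nu=\lfloor(1-\epsilon/2)m_0\rfloor,\quad
n=\lceil8/\epsilon\rceil,\quad h=K^{-9/20}.
\]
Below, $c_0$, $C$ and $C_l$ are positive constants independent of $K$. The patterns
$\Phi(\nu\om)$ and $\Psi_n(\nu\om)$ are coherent with the respective radii
\[
r_0=\frac3{8\nu},\qquad r_1=\Big(1-\frac\epsilon4\Big)\frac\pi{2\nu},
\]
and
\begin{equation}\label{radii}
e^{-r_0\sqrt K}\le K^{-1/5},\qquad e^{-r_1\sqrt K}\le K^{-1-\epsilon/4},\qquad
r_0<r_1=o(h).
\end{equation}

\emph{Step 1: the pattern.} Let $\chi\colon\T\to[0,1]$ be smooth and even, equal to $1$
within $h/4$ of $\pi\Z$ and to $0$ at distance at least $h/2$, with
$|\chi^{(l)}|\le C_lh^{-l}$. On $[0,\pi]$ put
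\[
\psi(\om)=\big(\chi(\om)\Phi(\nu\om),\ (1-\chi(\om))\Psi_n(\nu\om)\big)\in\R^{2+n},
\]
and extend evenly. The second block vanishes near $\pi\Z$, so $\psi$ is a smooth pattern.
Since $r_1=o(h)$, it is $r_0$-coherent everywhere, and $r_1$-coherent outside the layer
$\mathcal L=\{\dist(\om,\pi\Z)\le3h/4\}$.

\emph{Step 2: the amplitude.} Let $\rho=|\sin|*\eta_h$. This function is even and
$1$-Lipschitz, and
\[
\rho\ge c_0h,\qquad\rho''+\rho=2\sum_{k\in\Z}\eta_h(\om-k\pi)\in[0,C/h].
\]
On $\mathcal L$ we have $\rho\le2h$ and $\rho''+\rho\ge c_0/h$. Put $s=K\rho-\rho''$, so
that $Rs=\rho$. Since $Kh^2\to\infty$, we have $0<s\le(K+1)\rho$. Also
$|s^{(l)}|\le C_lKh^{-l}$.

\emph{Step 3: admissibility with a margin.} Let $y=s\psi$. For $r=r_0$ or $r=r_1$,
\begin{align*}
\int_{|x|\ge r}G(x)s(\om-x)\,dx
&\le(K+1)\int_{|x|\ge r}G(x)\big(\rho(\om)+|x|\big)\,dx\\
&=\tfrac{K+1}K\,e^{-r\sqrt K}\big(\rho(\om)+r+K^{-1/2}\big)
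\le Ce^{-r\sqrt K}\rho(\om).
\end{align*}
At a point where $\psi$ is $r$-coherent, (\ref{loss}) therefore gives
\[
(K+\lambda)|Ry|_1-|y|_1\ge(\lambda-1)\rho+(\rho''+\rho)-CKe^{-r\sqrt K}\rho .
\]
On $\mathcal L$ take $r=r_0$. By (\ref{radii}) the last term is
$O(K^{4/5}h)=O(K^{7/20})$, while $\rho''+\rho\ge c_0K^{9/20}$. Outside $\mathcal L$ take
$r=r_1$. There the last term is $O(K^{-\epsilon/4})\rho$. For large $K$ we obtain, at every
point,
\begin{equation}\label{margin}
(K+\lambda)|Ry|_1-|y|_1\ge\tfrac12(\lambda-1)\,c_0\,K^{-9/20}.
\end{equation}

\emph{Step 4: removing the low modes.} For $0\le j<m$, each component of
$\int_0^\pi y\cos j\om\,d\om$ has the form
\[
\int_\T g(\om)\,p(\nu\om)\cos j\om\,d\om .
\]
Here $p$ is a component of $\Phi$ or $\Psi_n$, and $g$ is $s\chi/2$ or
$s(1-\chi)\mathbf 1_{[0,\pi]}$, respectively. In both cases $g$ is smooth on $\T$ with
$|g^{(l)}|\le C_lKh^{-l}$. Hence $|\hat g(k)|\le C_lK(h|k|)^{-l}$ for $k\ne0$.

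The function $p(\nu\om)$ has bounded Fourier coefficients, supported at the frequencies
$k\nu$ with $k\ne0$. Moreover $|k\nu\pm j|\ge|k|(\nu-m)$. So for every $l\ge2$ the integral
is at most $C_lK(h(\nu-m))^{-l}$ in absolute value. Since
$h(\nu-m)\ge c_0K^{1/20}/\ln K$, a large fixed $l$ shows that the projection $Py$ onto the
first $m$ modes satisfies $\max|Py|_1\le K^{-1}$ for large $K$.

Replacing $y$ by $y-Py$ thus changes the left side of (\ref{margin}) by $O(K^{-1})$. So
$y-Py$ is even and $K$-admissible, and its first $m$ modes vanish.
Lemma~\ref{lem:realize}(b), with the stable carrier, gives the required system. It has
$2n+6$ species.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:three}(b) the system depends on the weights $g_l$, and its Lipschitz
constant may be large. For $1<\lambda\le4$, Proposition~\ref{prop:easy}(b) shows that the
values at $\pi/4$ and $3\pi/4$ are determining for every system satisfying (H1). Averages
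over fixed neighborhoods of these two points, however small, are not.
\end{remark}

\begin{remark}
We have not determined $m_N(\lambda,K)$ exactly for finite $K$, nor the leading constant
for a fixed number of species. For one species all matrix measures agree, and
Proposition~\ref{prop:easy}(a) gives a bound independent of $K$. For three species there is
no such bound when $\lambda>1$. We do not know whether there is one for two.
\end{remark}

\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:heat}}

By Jacobi's triple product, $\theta_s(\om)=\Theta(\cos\om)$, where
\[
\Theta(z)=\frac1{2\pi}\prod_{l\ge1}(1-\varrho^{2l})
\big(1+2\varrho^{2l-1}z+\varrho^{4l-2}\big),\qquad\varrho=e^{-s}.
\]
The product converges locally uniformly in $\mathbb C$. Each factor is affine, increasing
and positive on $[-1,1]$, so all derivatives of $\Theta$ are nonnegative there.

Interpolate $\Theta$ by a polynomial of degree less than $m$ at the zeros $\cos\om_l$ of
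the Chebyshev polynomial $T_m$, where $\om_l=(2l-1)\pi/(2m)$. Let $\tau_s(\om)$ be the value
of this polynomial at $\cos\om$. By the remainder formula, $\theta_s-\tau_s$ is at each
point a nonnegative multiple of $T_m(\cos\om)=\cos m\om$. Since $\sgn\cos m\om$ is
orthogonal to $\tau_s$,
\[
q(s)=\int_\T\theta_s(\om)\sgn\cos m\om\,d\om\le1 .
\]
The coefficients of $\tau_s$ are fixed linear combinations of the $\theta_s(\om_l)$. As
$\om_l\ne0$ in $\T$, these values and their derivatives in $s$ are bounded on
$(0,\infty)$.

Finally, integration in $s$ gives $\Gamma(K)=v(0)$, where $v=R(\sgn\cos m\om)$. By symmetry
$v(\pm\pi/(2m))=0$, and $Kv-v''=1$ between these two points. So
\[
v(\om)=\frac1K\Big(1-\frac{\cosh(\sqrt K\om)}{\cosh(\pi\sqrt K/(2m))}\Big)
\]
there, which gives the formula. \qed

\subsection*{Proof of Lemma~\ref{lem:carrier}}

A smooth even function of $x$ is a smooth function of $x^2$ \cite{Whitney}. Applying this at
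$0$ and $\pi$ shows that smooth even functions on $\T$ are smooth functions of $\cos\om$.
The map $(\cos\om,\sin\om)$ is an embedding of $\T$. Since $M_1[I-\lambda I]<0$, the first
assertion follows.

For the second, put $\alpha=\min\{1/2,(\lambda-1)/4\}$ and $d=4/\alpha$. Let $g$ be smooth,
with $0\le g'\le1$ and $g(u)=u^3$ near $0$. Consider
\begin{align*}
u_t&=u_{\om\om}+(1+\alpha+\mu)u-g(u)-(2+d)v,\\
v_t&=d\,v_{\om\om}+\alpha u-2v .
\end{align*}
The two columns contribute at most $1+2\alpha+\mu-\lambda$ and $(1-\lambda)d$ to the
measure in (H1). Both are negative for small $\mu\ge0$, and (H2) holds for $K\ge1$.

At $\mu=0$, the linearization at the origin acts on the $j$th mode by
\[
\begin{pmatrix}1+\alpha-j^2&-(2+d)\\ \alpha&-2-dj^2\end{pmatrix}.
\]
The trace is negative, and the determinant $(j^2-1)(dj^2-2)$ is positive for $j\ne1$. So
zero is an algebraically simple eigenvalue, and the rest of the spectrum lies in a half
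plane $\operatorname{Re}z\le-c_0<0$. With $\vartheta=\alpha/(2+d)<1$, the right and left
null vectors are $(1,\vartheta)\cos\om$ and $(1,-1)\cos\om$. The critical eigenvalue
therefore has derivative $\gamma=1/(1-\vartheta)>0$ with respect to $\mu$.

Under these conditions, the theorem of Crandall and Rabinowitz \cite{CR} gives a smooth
branch of steady states
\[
(u,v)=a(1,\vartheta)\cos\om+O(a^2)\ \text{ in }C^2,\qquad\mu=\mu(a),\qquad\mu(0)=0,
\]
along which the critical eigenvalue is $-(1+o(1))\gamma\,a\mu'(a)$. Pairing the steady
equations with the left null vector gives $\mu\int u\cos\om=\int u^3\cos\om$. Hence
$\mu(a)=\frac34a^2+O(a^3)$, and the branch is linearly stable for small $a>0$.

Fix such an $a$. The function $u$ is smooth and even on $\T$, so $u=U(\cos\om)$ with $U$
smooth. The $C^2$ estimate and the Neumann conditions give
$U'(\cos\om)=-u_\om/\sin\om=a+O(a^2)>0$. Thus $\cos\om$ is a smooth function of $u$, and
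$(u,v)$ is a carrier. \qed

\begin{thebibliography}{99}

\bibitem{Achieser} N.~I. Achieser, \emph{Theory of Approximation}, Ungar, 1956.

\bibitem{AS} Z. Aminzare and E.~D. Sontag, Some remarks on spatial uniformity of solutions
of reaction-diffusion PDE's and a related synchronization problem for ODE's,
arXiv:1312.7145.

\bibitem{AS2} Z. Aminzare and E.~D. Sontag, Logarithmic Lipschitz norms and
diffusion-induced instability, \emph{Nonlinear Anal.} 83 (2013), 31--49.

\bibitem{Arcak} M. Arcak, Certifying spatially uniform behavior in reaction-diffusion PDE
and compartmental ODE systems, \emph{Automatica} 47 (2011), 1219--1229.

\bibitem{AT} A. Azouani and E.~S. Titi, Feedback control of nonlinear dissipative systems
by finite determining parameters: a reaction-diffusion paradigm, arXiv:1301.6992.

\bibitem{CLV} E. Carneiro, F. Littmann and J.~D. Vaaler, Gaussian subordination for the
Beurling--Selberg extremal problem, \emph{Trans. Amer. Math. Soc.} 365 (2013), 3493--3534.

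\bibitem{Chueshov} I.~D. Chueshov, Theory of functionals that uniquely determine the
asymptotic dynamics of infinite-dimensional dissipative systems, \emph{Russian Math.
Surveys} 53 (1998), 731--776.

\bibitem{CHS} E. Conway, D. Hoff and J. Smoller, Large time behavior of solutions of systems
of nonlinear reaction-diffusion equations, \emph{SIAM J. Appl. Math.} 35 (1978), 1--16.

\bibitem{CR} M.~G. Crandall and P.~H. Rabinowitz, Bifurcation, perturbation of simple
eigenvalues, and linearized stability, \emph{Arch. Rational Mech. Anal.} 52 (1973),
161--180.

\bibitem{FP} C. Foias and G. Prodi, Sur le comportement global des solutions
non-stationnaires des \'equations de Navier--Stokes en dimension 2, \emph{Rend. Sem. Mat.
Univ. Padova} 39 (1967), 1--34.

\bibitem{FT} C. Foias and R. Temam, Determination of the solutions of the Navier--Stokes
equations by a set of nodal values, \emph{Math. Comp.} 43 (1984), 117--133.

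\bibitem{HMO} S. Heilman, E. Mossel and K. Oleszkiewicz, Strong contraction and influences
in tail spaces, arXiv:1406.7855.

\bibitem{Henry} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture
Notes in Mathematics 840, Springer, 1981.

\bibitem{JCB} S. Jafarpour, P. Cisneros-Velarde and F. Bullo, Weak and semi-contraction for
network systems and diffusively-coupled oscillators, arXiv:2005.09774.

\bibitem{KKZ} V. Kalantarov, A. Kostianko and S. Zelik, Determining functionals and
finite-dimensional reduction for dissipative PDEs revisited, arXiv:2111.04125.

\bibitem{OM} R. Ofir and M. Margaliot, Orthant-monotonic norms and admissible matrix
measures, arXiv:2605.24567.

\bibitem{Whitney} H. Whitney, Differentiable even functions, \emph{Duke Math. J.} 10 (1943),
159--160.

\end{thebibliography}

\end{document}
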